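# A Step-Size Rule for Affine Scaling That Finds a Strictly Feasible Solution with an Iteration Bound Independent of the Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wei's affine scaling algorithm for the system $Ax=b$, $x\ge0$, where $A$ is $m\times n$ of rank $m$. We keep its direction and give an explicit rule for its step sizes. Without any nondegeneracy assumption, the algorithm then finds a strictly feasible solution if there is one. Otherwise it gives a Farkas vector, or a relative interior point with a certificate. From a specified starting point, and given an upper bound on a condition number of $A$, the number of iterations in exact arithmetic is bounded independently of $b$. For an integer matrix with subdeterminants bounded by $\Delta$, the bound is $O(mn^2\log^2(2n\Delta))$ for every real $b$.

## §1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, and let $b\in R^m$. We look for a solution of

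$$Ax=b,\qquad x\ge0\tag{1.1}$$

that is *strictly feasible*, meaning that $x>0$, or for a proof that none exists.

Wei [18] proposed an iteration for this problem, called Algorithm A. His main theorem states that it stops after finitely many steps when (1.1) is feasible and nondegenerate. He leaves the step sizes unspecified and gives no bound on their number.

Algorithm A is Dikin's affine scaling method [5] applied to an auxiliary linear program; compare [15]. Tsuchiya and Muramatsu [14] proved that affine scaling converges without nondegeneracy if each step covers a fixed fraction, at most $2/3$, of the distance to the boundary. Longer steps can fail [6]. An infeasible-start version is studied in [8], and superlinear convergence is obtained by step-size control in [13]. These theorems give no polynomial iteration bound. One is obtained in [1] by adding centering steps, but it depends on the encoding length of $b$.

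Bounds depending only on $A$ have come from other methods. Tardos [11] and Dadush, Natura and Végh [4] solve a sequence of subproblems and eliminate variables. Vavasis and Ye [17] introduce layered least squares directions, which are refined in [2]. For the ordinary predictor–corrector method, the bound of Monteiro and Tsuchiya [7] retains a doubly logarithmic dependence on the accuracy. A recent preprint [10] announces a strongly polynomial algorithm for general linear programs.

We show that Algorithm A itself attains a bound depending only on $A$, provided its starting point and step sizes are chosen as below. Every step uses Wei's direction on the original system, with no centering step, layered direction or elimination of variables. For totally unimodular $A$, for example, $O(mn^2\log^2 2n)$ iterations suffice for all real $b$. We know of no earlier polynomial bound independent of $b$ for this direction alone. We also prove a bound for an arbitrary starting point, which depends on that point and its residual. Our results improve what is known for affine scaling; we do not claim that it is faster than the methods of [2], [4] or [10].

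Several ideas have earlier sources. Short and nearly full steps are alternated in [13]. Progress is measured by the rank of the columns of large variables in [4] and [3], and the latter also alternates two kinds of steps. Our potential combines the Bregman distance of the logarithmic barrier with a local Karmarkar potential of the kind used in [12]. The final rounding is in the spirit of [19].

Section 2 states the algorithm and the rule, and Section 3 proves the bounds. Arithmetic is exact throughout.

## §2. Feasibility and Step Sizes

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. A subvector $x_L$ is padded with zeros when necessary, and $V_L$ is the span of the columns of $A$ indexed by $L$. A *basis* is a set $J$ of $m$ indices with $A_J$ nonsingular.

Fix $x^{(0)}>0$ and put $r=b-Ax^{(0)}$.

**Algorithm A** [18]. Start with $x=x^{(0)}$ and $t=1$.

(1) With $D=\operatorname{diag}(x)$, compute

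$$p=DA^T(AD^2A^T)^{-1}(b-Ax),\qquad P=\min_i p_i.$$

(2) If $P>-1$, stop and return the strictly feasible solution $x+Dp$.

(3) Choose $\alpha\in(0,1)$ with $x+\alpha Dp>0$. Replace $x$ by $x+\alpha Dp$ and $t$ by $(1-\alpha)t$, and go to (1).

Every iterate satisfies $Ax=b-tr$. Two examples show what has to be supplied.

*Infeasibility.* Wei also stops when $p\le0$ and a further inequality holds. His Theorem 3.2 asserts that this eventually happens for every infeasible system, but that assertion is false. For $x_1-x_2=1$, $x_3=-1$ and $x^{(0)}=e$, we always have $p_1=tx_1/(x_1^2+x_2^2)>0$, whatever the step sizes. We therefore use a different test.

*Fixed step fractions.* Let $\alpha=\mu/|P|$ with $\mu\in(0,1)$ fixed. Consider $x_1+ax_2=\varepsilon$ with $a>0$, started at $(1+\varepsilon,1)$. For $\varepsilon=0$, let $\eta$ be the ratio of the smaller of $x_1,ax_2$ to the larger. Then $P=-(1+\eta)/(1+\eta^2)$, and a step replaces $\eta$ by $\eta(1-\mu\eta)/(1-\mu)$ or its reciprocal. This map is finite-to-one. Hence, for all but countably many $a$, we never reach $\eta=1$, and $P<-1$ at every iteration. By continuity, the number of iterations tends to infinity as $\varepsilon\downarrow0$. So a fixed fraction does not give a bound independent of $b$ from these starting points.

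Our rule has two parameters. Define

$$t^*=\min\{\tau\ge0:\ Ax=b-\tau r\text{ for some }x\ge0\},\tag{2.1}$$

and call $x^*\ge0$ *optimal* if $Ax^*=b-t^*r$. Problem (1.1) is feasible exactly when $t^*=0$.

Let $D_0=\operatorname{diag}(x^{(0)})$. A pair $(\Gamma,\rho)$ is *admissible* if:

- $\Gamma\ge\max\{n,30\}$;
- for every basis $J$, each nonzero entry of the tableau $(AD_0)_J^{-1}[AD_0,\ r]$ has absolute value in $[1/\Gamma,\Gamma]$;
- some optimal $x^*$ satisfies $\sum_i x_i^*/x_i^{(0)}\le\rho$.

Admissible pairs always exist. A basic optimal solution shows that $\rho=m(n+1)\Gamma$ may always be used. If $x^{(0)}$ dominates a feasible point, $\rho=n$ suffices.

Algorithm A is invariant under positive scaling of the variables. We state the rule in the variables $D_0^{-1}x$, so that $x^{(0)}=e$. Put

$$K=\Gamma^6,\qquad M=\rho+4n\ln K,\qquad \lambda=\frac1{100M}.$$

**Rule R.** In step (3), unless a descent is in progress, proceed as follows.

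(R1) Put $s=t/|P|$ and $N=\{i:p_i\le P/3\}$, and let $L$ be the complement of $N$. Call the iterate *split* if $x_i\ge Ks$ for all $i\in L$. If it is not split, go to (R5).

(R2) If $P<-3$, stop: (1.1) is infeasible.

(R3) Let $v$ be the vector of least Euclidean norm with $b-Av\in V_L$, and put $\ell=\|v\|_\infty$. If $\ell=0$, stop: (1.1) is feasible, but not strictly feasible.

(R4) If $t<K^3\ell$, go to (R5). Otherwise begin a *descent*, with $\ell$ held fixed and all indices unmarked. In each iteration of the descent, take the largest $\alpha$ such that

$$(1-\alpha)t\ge K^2\ell,\qquad x_i(1+\alpha p_i)\ge K\ell\quad\text{for all unmarked }i,$$

and mark the indices whose variables reach $K\ell$. The descent ends when $t=K^2\ell$, and the next iteration uses (R1) again.

(R5) Take the *short step* $\alpha=\lambda/|P|$.

Note that $v_L=0$, and that $\ell$ depends on $L$ only through $V_L$. The certificates returned in (R2) and (R3) are constructed in Lemma 3.4. An iteration, including this construction, costs $O(m^2n)$ arithmetic operations.

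## §3. Finite Convergence and Iteration Bounds

We first state the two main results.

**Theorem 3.1.** *Suppose that $\operatorname{rank}(A)=m$, that $x^{(0)}>0$, and that $(\Gamma,\rho)$ is admissible. Then Algorithm A with Rule R stops after*

$$O\big((\rho+n\log\Gamma)(\rho+mn\log\Gamma)\big)$$

*iterations, with an absolute implied constant. It returns:*

(i) *a strictly feasible solution, if one exists;*

(ii) *a feasible $x'$ and a vector $y$ with $0\ne A^Ty\ge0$, $b^Ty=0$ and $x'+A^Ty>0$, if (1.1) is feasible but not strictly feasible;*

(iii) *a vector $y$ with $A^Ty\ge0$ and $b^Ty<0$, if (1.1) is infeasible.*

In case (ii), $y$ proves that $x'$ has the largest possible support. Thus $x'$ lies in the relative interior of the feasible set.

Let $\gamma(A)$ be the least $\gamma\ge1$ such that, for every basis $J$, all nonzero entries of $A_J^{-1}[A,\ Ae]$ have absolute value in $[1/\gamma,\gamma]$. Let $\bar\chi(A)=\max_J\|A_J^{-1}A\|$ be the condition number used in [17].

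**Theorem 3.2.** *Suppose that $\operatorname{rank}(A)=m$ and $\gamma\ge\gamma(A)$. Choose any $d$ with $Ad=b$, and start at $x^{(0)}=d+\theta e$, where $\theta>4n^2\gamma\|d\|_\infty$. Then $\Gamma=\max\{2\gamma,n,30\}$ and $\rho=1$ are admissible. Hence, for every real $b$, the output of Theorem 3.1 is obtained in*

$$O\big(mn^2\log^2(2n\gamma)\big)$$

*iterations. In particular:*

(a) *If $A$ is integral and its $m\times m$ subdeterminants are at most $\Delta$ in absolute value, one may take $\gamma=n\Delta$.*

(b) *If $A$ is real and $\chi\ge\bar\chi(A)$, then choosing the starting point after an explicit column scaling gives the bound $O(mn^4\log^2 3\chi)$.*

The proofs need five lemmas. Until the proof of Theorem 3.2, we assume that $x^{(0)}=e$ and that $(\Gamma,\rho)$ is admissible.

A nonzero vector of a subspace is *elementary* if its support is minimal. A vector $\omega$ *conforms* to $\sigma$ if $\omega_i\sigma_i>0$ whenever $\omega_i\ne0$. Every vector of a subspace is a sum of elementary vectors conforming to it ([9]; see also [4, Lemma 2.1]).

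**Lemma 3.3.** (a) *Let $x>0$, $s>0$ and $w=sDA^T(AD^2A^T)^{-1}r$. Then, for all $i$,*

$$|w_i|\le\Gamma s/x_i,\tag{3.1}$$

$$|w_i|\le\Gamma\|w\|^2x_i/s.\tag{3.2}$$

(b) *For any index set $L$ and any $a$ with $Aa\in V_L$, there is $\delta$ supported on $L$ with $A\delta=Aa$ and $\|\delta\|_\infty\le\Gamma^2\|a\|_\infty$.*

(c) *For any $L$ and any $\sigma$ in the row space of $A$, there is $\omega$ in that space with $\omega_L=0$ and $\|\omega-\sigma\|_\infty\le\Gamma^2\|\sigma_L\|_\infty$.*

*Proof.* (a) Inequality (3.1) is essentially Dikin's; see [16]. The vector $Dw$ is the unique minimizer of $\|D^{-1}\delta\|$ subject to $A\delta=sr$. The solutions conforming to $Dw$ form a pointed polyhedron. So $Dw$ is a convex combination of conforming basic solutions, plus a conforming vector of $\ker A$. By minimality the last vector is zero. Basic solutions have entries of absolute value at most $\Gamma s$, which gives (3.1).

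For (3.2), write $\sigma=D^{-1}w=A^Ty$ as a sum of conforming elementary vectors $\omega=A^Ty_\omega$ of the row space. Each satisfies

$$s\,r^Ty_\omega=\omega^TDw=\sum_j\omega_j\sigma_jx_j^2>0.$$

The columns on which $\omega$ vanishes have rank $m-1$. If $\omega_i\ne0$, then $m-1$ of them form a basis with column $i$, and $(\omega^T,\ r^Ty_\omega)/\omega_i$ is a row of its tableau. The last entry is nonzero, so $|\omega_i|\le\Gamma r^Ty_\omega$. Summing over the decomposition gives

$$|\sigma_i|\le\Gamma r^Ty=\Gamma\|w\|^2/s.$$

(b), (c) Extend a maximal independent subset $I$ of $L$ to a basis $J$. For (b), take the basic solution $\delta_J=A_J^{-1}Aa$, which is supported on $I$. For (c), let $T_i$ be the row of $A_J^{-1}A$ belonging to $i$, and take $\omega^T=\sigma^T-\sum_{i\in I}\sigma_iT_i$. This vector vanishes on $I$, hence on $L$. Both bounds follow from $n\le\Gamma$. ∎

Inequality (3.1) says that large variables hardly move in relative terms. Inequality (3.2) says the same of very small variables, and this is what makes a descent possible.

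**Lemma 3.4.** *Consider a split iterate with $P\le-1$.*

(a) *If $P<-3$, a vector $y$ as in Theorem 3.1(iii) can be constructed.*

(b) *If $P\ge-3$ and $\ell=0$, vectors $x',y$ as in Theorem 3.1(ii) can be constructed.*

(c) *If $P\ge-3$ and $0<K^3\ell\le t$, then $t^*\le9\Gamma^2\ell$, and some optimal $x^*$ satisfies*

$$x_i^*\le K\ell/2\quad(i\in N),\qquad x_i^*\le3x_i/2\quad(i\in L).$$

*Proof.* Apply Lemma 3.3(a) with $s=t/|P|$ and $w=p/|P|$. On $N$ we have $-1\le w_i\le-1/3$, and on $L$ we have $|w_i|\le\Gamma/K$. Thus $\|w\|^2\le n$, and

$$\frac{s}{3\Gamma^2}\le x_i\le3\Gamma s\qquad(i\in N).\tag{3.3}$$

The vector $\sigma=-D^{-1}w$ satisfies $\|\sigma_L\|_\infty\le\Gamma/(K^2s)$. Lemma 3.3(c) gives $\omega=A^Ty$ with $|\omega_i-\sigma_i|x_i\le3\Gamma^4/K^2\le1/12$ on $N$. Therefore

$$\omega_L=0,\qquad \tfrac14\le\omega_ix_i\le2\quad(i\in N).\tag{3.4}$$

The set $N$ is nonempty. If $P<-3$, then $p_i<-1$ on $N$, and

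$$b^Ty=\sum_{i\in N}\omega_ix_i(1+p_i)<0.$$

This proves (a).

Now let $P\ge-3$, so that $t/3\le s\le t$. We use the following extension property.

(E) *Let $0\le\tau\le t$. Let $\xi$ be supported on $N$, with $0\le\xi_i\le t$ and $b-\tau r-A\xi\in V_L$. Then there is $x'$ with $Ax'=b-\tau r$, $x'_N=\xi$, and $|x_i'-x_i|\le x_i/2$ on $L$.*

To prove (E), put $\tilde x=x+(1-\tau/t)Dp$. Then $A\tilde x=b-\tau r$, and $\|\tilde x-x\|_\infty\le\Gamma t$ by (3.1). The vector $a=\tilde x_N-\xi$ satisfies $Aa\in V_L$ and $\|a\|_\infty\le5\Gamma t$. Take $\delta$ from Lemma 3.3(b), and put $x'=\xi+\tilde x_L+\delta$. Then $Ax'=A\tilde x$, and on $L$,

$$|x_i'-x_i|\le6\Gamma^3t\le Kt/6\le x_i/2.$$

For (b), apply (E) with $\tau=0$ and $\xi=0$. The resulting $x'$ is feasible with support $L$, and $b^Ty=\omega^Tx'=0$. The other properties follow from (3.4).

For (c), take $\tau=9\Gamma^2\ell$ and $\xi=(1-\tau/t)v+(\tau/t)x_N$. By (3.3), $x_i\ge t/(9\Gamma^2)$ on $N$, so

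$$0\le\xi_i\le\ell+3\Gamma\tau\le t.$$

Modulo $V_L$ we have $Av\equiv b$ and $Ax_N\equiv b-tr$, hence $A\xi\equiv b-\tau r$. Property (E) gives $t^*\le9\Gamma^2\ell$.

By (3.3) and (3.4), $1/(12\Gamma t)\le\omega_i\le18\Gamma^2/t$ on $N$, and $\omega^Tx\le2n$. Every optimal $x^*$ therefore satisfies

$$\omega^Tx^*=(1-t^*/t)\,\omega^Tv+(t^*/t)\,\omega^Tx\le36\Gamma^3\ell/t.$$

Consequently $x_i^*\le432\Gamma^4\ell\le K\ell/2$ on $N$. Applying (E) with $\tau=t^*$ and $\xi=x_N^*$ gives the required optimal solution. ∎

The following quantities are used only in the analysis. Given an optimal $x^*$, put

$$g=t-t^*,\qquad q=(g/t)p,\qquad z=D^{-1}x^*,\qquad \pi=-\min_iq_i.$$

If $Ax=b-\tau r$ has a positive solution and $\tau>0$, then $\tau>t^*$, because $A$ has full row rank. In particular $g>0$ at every iterate.

Since $AD(z-e)=gr$, the vector $q$ is the orthogonal projection of $z-e$ onto the range of $DA^T$. Hence

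$$\|q\|\le\|z-e\|,\qquad z^Tq=e^Tq+\|q\|^2.\tag{3.5}$$

Whenever $P\le-1$, we have

$$\pi\ge1,\qquad s=g/\pi\le g.\tag{3.6}$$

Indeed, $\pi=|P|$ if $t^*=0$. If $t^*>0$ and $\pi<1$, then $x+Dq$ is a positive solution for $\tau=t^*$, which is impossible.

With $\beta=\alpha t/g$, a step takes the form

$$x^+=x+\beta Dq,\qquad g^+=(1-\beta)g.$$

For a short step, $\beta=\lambda/\pi\le\lambda$.

Let $B=\{i:x_i\ge Kg\}$. By (3.1), an index $i\in B$ satisfies $|q_i|\le\Gamma/K$ and $x_i^+\ge Kg-\beta\Gamma g\ge Kg^+$. Thus no index ever leaves $B$.

**Lemma 3.5.** *A descent is well defined, keeps $x$ positive, and has at most $n+1$ steps. If the algorithm does not stop during it, then at its end $L\subseteq B$ and $x_i\ge g/(2K)$ for all $i$. Moreover, $z\le2e$ at that point for some optimal $x^*$.*

*Proof.* Let $\bar x,\bar t$ be the values at the start of the descent, and take $x^*$ from Lemma 3.4(c). By (3.3) and the definition of a split iterate, $\bar x_i>K\ell$ for all $i$. Unmarked variables always exceed $K\ell$, so each $\alpha$ lies in $(0,1)$. Every step marks a new index or ends the descent. So there are at most $n+1$ steps, and at most $n$ of them follow the marking of a given index.

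We show by induction that marked variables stay in $[K\ell/2,\,2K\ell]$. Suppose this holds up to the current iterate. Then $z_i\le1$ on $N$. By (3.1), each variable has moved by at most $\Gamma\bar t$ in total. On $L$ we have $\bar x_i\ge K\bar t/3$, so $x_i\ge3\bar x_i/4$ and $z_i\le2$.

Since $t\ge K^2\ell\ge2t^*$, inequality (3.5) gives $\|p\|\le2\|q\|\le2\sqrt n$. For a marked index, (3.2) now yields

$$|p_i|\le\Gamma\cdot4n\cdot\frac{2K\ell}{t}\le\frac{8\Gamma^2}{K}\le\frac1{2n}.$$

As $(1-\frac1{2n})^n\ge\frac12$ and $(1+\frac1{2n})^n\le2$, the induction continues.

At the end, $g\le t=K^2\ell\le\bar t/K$. Thus $x_i\ge K\ell/2\ge g/(2K)$ for all $i$, and $x_i\ge K\bar t/4\ge Kg$ on $L$. The bound $z\le2e$ holds as above. ∎

Define $\nu\ge0$ by

$$\nu^2=\sum_{i\notin B}(1+q_i)^2.$$

Call a short step *quiet* if $\nu<1/2$ at its initial point.

**Lemma 3.6.** *There are at most $m$ descents. The sum of $\beta$ over all quiet steps is at most $5m\ln K$.*

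*Proof.* At the start of a descent, $B\subseteq L$ by (3.3) and (3.6). At its end, $L\subseteq B$. Hence the spaces $V_L$ of successive descents are nested. They are proper subspaces of $R^m$, since $\ell>0$. They are also distinct: the same space gives the same $\ell$, and $t\ge K^3\ell$ cannot hold after $t$ has reached $K^2\ell$. So there are at most $m$ descents.

At a quiet step, $-3/2<q_i<-1/2$ outside $B$, and $|q_i|\le\Gamma/K$ on $B$. Thus $1\le\pi<3/2$ and $L=B$. By (3.6), the iterate is split. Since the rule chose a short step, $P\ge-3$ and $t<K^3\ell$. In particular $\ell>0$ and $g\ge s\ge t/3$.

We have $b-A(x+Dp)_N\in V_L$. So (3.1) and (3.3) give

$$\ell\le\|(x+Dp)_N\|\le4\Gamma\sqrt n\,t\le Kg.$$

Every quiet step with a given space $V_B$ therefore starts with $g\in[\ell/K,\,K^3\ell]$, for one fixed $\ell$. The step lowers $\ln g$ by at least $\beta$, and $g$ never increases. The sum of $\beta$ over these steps is at most $4\ln K+1\le5\ln K$. The spaces $V_B$ concerned are nested and proper, so there are at most $m$ of them. ∎

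The remaining short steps are counted with the potential

$$\Phi=\sum_{i=1}^nz_i+\sum_{i\notin B}\ln\frac{3Kg}{x_i}.$$

All its terms are nonnegative.

**Lemma 3.7.** *If $\Phi\le M$ before a short step and $x^*$ is held fixed, then*

$$\Phi^+-\Phi\le\beta\,(0.1-0.9\nu^2).$$

*Proof.* Put $h=\beta q$. Since $h_i\ge-\lambda\ge-1/2$,

$$z_i^+-z_i=z_i\Big(\frac1{1+h_i}-1\Big)\le-z_ih_i+2z_ih_i^2,$$

$$\ln\frac{g^+}{x_i^+}-\ln\frac g{x_i}=\ln(1-\beta)-\ln(1+h_i)\le-\beta-h_i+h_i^2.$$

For $i\notin B$, (3.1) gives $x_i^+\le(K+\beta\Gamma)g\le3Kg^+$. So dropping the logarithmic terms of indices that enter $B$ cannot increase the potential. By (3.5) and $\sum_i z_i\le M$,

$$\Phi^+-\Phi\le-\beta\Big(\sum_i(q_i+q_i^2)+\sum_{i\notin B}(1+q_i)\Big)+\beta^2(2M+n)\|q\|_\infty^2.$$

The expression in large parentheses equals

$$\nu^2+\sum_{i\in B}(q_i+q_i^2)\ge\nu^2-n\Gamma/K\ge\nu^2-0.01.$$

Also $\|q\|_\infty\le1+\nu$ and $\beta(2M+n)\le3M\lambda=0.03$. Hence the last term is at most $0.06\beta(1+\nu^2)$, and the lemma follows. ∎

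*Proof of Theorem 3.1.* Short steps preserve positivity, and so do descents by Lemma 3.5. By Lemma 3.4, every exit gives an output of type (i), (ii) or (iii). Each output certifies its own case. It remains to count the iterations.

The descents contain at most $m(n+1)$ steps. They divide the short steps into at most $m+1$ runs, and we fix one optimal $x^*$ for each run.

For the run preceding the first descent, use the solution in the definition of $\rho$. Initially $x=e$ and $g\le1$, so $\Phi\le\rho+n\ln3K$. For a run following a descent, use the solution from Lemma 3.5. Such a run starts with

$$\Phi\le2n+n\ln(6K^2)\le3n\ln K.$$

Suppose that $\Phi\le M$. By Lemma 3.7, a quiet step raises $\Phi$ by at most $\beta/10$. Any other short step has $\nu\ge1/2$ and $\pi\le1+\nu$, so it lowers $\Phi$ by at least

$$\frac{\beta\nu^2}{2}\ge\frac{\lambda\nu^2}{2(1+\nu)}\ge\frac\lambda{12}.$$

By Lemma 3.6, all increases together amount to at most $\frac m2\ln K$. Induction therefore gives

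$$\Phi\le\rho+3n\ln K+\tfrac m2\ln K\le M$$

throughout every run, so these estimates apply to all short steps.

The initial potentials of the runs and all increases sum to at most $\rho+7mn\ln K$. Since $\Phi\ge0$, at most $1200M(\rho+7mn\ln K)$ short steps are not quiet. A quiet step has $\beta\ge2\lambda/3$, so Lemma 3.6 allows at most $750mM\ln K$ of them. Adding the three counts proves the theorem. ∎

*Proof of Theorem 3.2.* We return to the original variables. Here $r=-\theta Ae$, and every $x_i^{(0)}$ lies in $[3\theta/4,\,5\theta/4]$. The entries of $(AD_0)_J^{-1}[AD_0,\ r]$ thus differ in absolute value from those of $A_J^{-1}[A,\ Ae]$ by factors between $1/2$ and $2$. So $\Gamma$ has the required property.

Since $d+\|d\|_\infty e\ge0$, we have $t^*\theta\le\|d\|_\infty$. A nonnegative basic solution $x^*$ of $Ax=A(d+t^*\theta e)$ has entries at most $2n\gamma\|d\|_\infty$. Their sum is at most $\theta/2$, so $\rho=1$ is admissible. Theorem 3.1 gives the stated bound.

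(a) By Cramer's rule, each nonzero entry of $A_J^{-1}[A,\ Ae]$ is a nonzero integer of absolute value at most $n\Delta$, divided by $\det A_J$. Hence $\gamma(A)\le n\Delta$.

(b) Two nonzero entries in a row of $A_J^{-1}A$ have ratio at most $\chi$ in absolute value, because pivoting on one of them makes this ratio a tableau entry. Multiply column $j$ of $A$ by $(3\chi)^j$, and call the result $A'$. The nonzero entries of $(A'_J)^{-1}A'$ have absolute value between $(3\chi)^{-n}$ and $(3\chi)^n$.

Let $k$ be the position of the last nonzero entry in a row of this matrix. In absolute value, the entry in position $j<k$ is at most $3^{j-k}$ times the entry in position $k$. So the row sum is between $1/2$ and $3/2$ times that entry. It follows that $\gamma(A')\le2(3\chi)^n$.

Apply the first part of the theorem to $A'$. By scaling invariance, this is a run of Algorithm A on the original system from the corresponding starting point. ∎

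The number $\gamma(A)$ need not be known if restarts are allowed. As in [17], one begins with the guess $\gamma=2n$. The guess is squared whenever a step is invalid, the explicit iteration count in the proof is exceeded, or the output fails its certificate check. The total number of iterations remains $O(mn^2\log^2(2n\gamma(A)))$.
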